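\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\mathbf{m}}
\newcommand{\bc}{\mathbf{c}}

\title{Exact rate and asymptotic expansion for the truncated
Cram\'er--von Mises test of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The null distribution function of Kalemkerian's truncated
Cram\'er--von Mises statistic is expanded to every order. The constant left
undetermined in its limit law is zero, and the Kolmogorov distance to the limit
is asymptotic to an explicit multiple of $1/\ln n$. The first correction is also
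found for wider intervals of integration, including the whole line, and it is
shown that no truncation point and no centring give a faster rate. Finally, the
Shapiro--Wilk and Shapiro--Francia statistics, suitably centred, are shown to
have the same first correction as the truncated statistic. This determines their
exact rate of convergence to the law of de Wet and Venter.
\end{abstract}

\section{Definitions and notation}

The sample $X_1,\dots,X_n$ is iid normal, with mean $\overline X_n$ and variance
$S_n^2:=\frac1n\sum_i(X_i-\overline X_n)^2$, and $Y_i:=(X_i-\overline X_n)/S_n$.
The test statistics below do not depend on location or scale, so we take the
$X_i$ to be $N(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function, $Q:=1-\Phi$ and $M:=Q/\varphi$. Put
\[
b_n(x):=\frac1{\sqrt n}\sum_{i=1}^n\big(1_{\{X_i\le x\}}-\Phi(x)\big),\qquad
\widehat b_n(x):=\frac1{\sqrt n}\sum_{i=1}^n\big(1_{\{Y_i\le x\}}-\Phi(x)\big).
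\]
For $0<a\le\infty$ let $\langle f,g\rangle_a:=\int_{-a}^a fg/\varphi\,dx$ and
$\|f\|_a^2:=\langle f,f\rangle_a$. The index is dropped when $a=\infty$, and
$\HH:=L^2(dx/\varphi)$. Norms of random variables are written
$\|\cdot\|_{L^p}$, and $\kappa_m$ is the $m$th cumulant. We define
\[
T_n^*(a):=\|\widehat b_n\|_a^2,\qquad
\mu(a):=\int_{-a}^a\frac{\Phi Q}{\varphi}\,dx,\qquad \lambda:=nQ(a),
\]
and $T_n(a):=T_n^*(a)-\mu(a)$ for finite $a$. Let $a_n:=\Phi^{-1}(1-1/n)$ and
$\eps:=a_n^{-2}$, so that $a_n^2\le2\ln n$ and $2\eps\sim1/\ln n$. The truncated
Cram\'er--von Mises (TCVM) statistic is $T_n:=T_n(a_n)$. With $Z_j$ iid
$N(0,1)$, we set
\[
T:=-\frac32+\sum_{j\ge3}\frac{Z_j^2-1}{j},\qquad G(t):=P(T\le t),\qquad D:=d/dt .
\]
The positive constants $c,C$, and those implied by $O(\cdot)$, never depend on
$n$, $a$ or $t$. They may depend on the order of a moment or of an expansion.

\section{Introduction}

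In this paper we determine how fast the TCVM statistic approaches its limit law,
and we compute the error. Kalemkerian (2017, Theorem 1), who introduced the
statistic, showed that $T_n$ converges in law to
\begin{equation}\label{old}
\int\frac{b^2-\E b^2}{\varphi}\,dx-\Big(\int x\,db\Big)^2
-\frac14\Big(\int x^2\,db\Big)^2+c_0,
\end{equation}
where $b$ is a $\Phi$-Brownian bridge. (The factor $1/4$ is missing from the
statement there, but it is what the proof gives.) The constant $c_0$ was only
estimated by simulation. By del Barrio et al.\ (1999), (\ref{old}) has the law of
$T+c_0$. We prove that, uniformly in $t$,
\begin{equation}\label{new}
P(T_n\le t)=G(t)-\frac{2G''(t)}{a_n^2}
+\frac{3G''(t)+4G'''(t)+2G^{(4)}(t)}{a_n^4}+O(a_n^{-6}),
\end{equation}
and that the expansion continues to every order. In particular $c_0=0$.

The law $G$, and the use of Hermite polynomials to obtain it, go back to de Wet
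and Venter (1972, 1973). Leslie, Stephens and Fotopoulos (1986) proved that it is
the limit law of the statistic of Shapiro and Wilk (1965). Verrill and Johnson
(1987) treated related statistics, among them that of Shapiro and Francia (1972).
Del Barrio et al.\ (1999) obtained the same limit for the Wasserstein test by
strong approximation. General limit theorems for weighted quadratic statistics
are given by Gregory (1977), Cs\"org\H{o}, Horv\'ath and Shao (1993) and del
Barrio, Gin\'e and Utzet (2005). More recently, Berthet and Fort (2020) found the
leading term of the expected Wasserstein distance for a normal sample.

The quality of the approximation by $G$ was examined numerically by Krauczi
(2009), but we know of no earlier theorem giving the rate of convergence to $G$
for any of these statistics. For the classical Cram\'er--von Mises statistic the
first correction is of order $1/n$; see Cs\"org\H{o} and Faraway (1996), and
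Bentkus and G\"otze (1999) for degenerate $U$-statistics. That theory does not
cover the present weight, for which the diagonal of the kernel has infinite mean.

Section 3 describes the method. The expansion is proved in Section 4, for all
$1\le a\le a_n$. Section 5 deals with $a_n\le a\le\infty$ and shows that the rate
$1/\ln n$ cannot be improved. Section 6 treats the Shapiro--Wilk and
Shapiro--Francia statistics, and Section 7 concludes. Corrected critical values
are given in the Appendix.

\section{Aims and Approach}

We will write the statistic, up to a very small error, as a partial sum of the
series $T$ plus a small remainder that is \emph{exactly independent} of that sum.
The partial sum has a smooth distribution function, so Taylor's formula reduces
the problem to the cumulants of the remainder. These are explicit integrals.

Put $\ell:=a\wedge a_n$ and $J:=\lfloor\ell^{3/2}\rfloor$. We may assume that
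$\ell$ is large, since the error bounds in the theorems are otherwise trivial. Let
\[
T^J:=-\frac32+\sum_{j=3}^J\frac{Z_j^2-1}{j},\qquad G_J(t):=P(T^J\le t).
\]
The characteristic function $\psi$ of $T$ has modulus
$\prod_{j\ge3}(1+4\omega^2/j^2)^{-1/4}>0$, and that of $T^J$, called $\psi_J$, has
the corresponding finite product as its modulus. Hence each derivative of $G$ is
bounded, and so is each derivative of $G_J$, uniformly for large $J$. Since
$\sum1/j=\infty$, we also have $G(t)>0$ for all $t$.

A random variable $\xi$ is \emph{negligible} if
$P(|\xi|>Ce^{-c\ell^2})\le Ce^{-c\ell^2}$. It is \emph{moderate} if
$e^{-\delta\ell^2}\xi$ is negligible for every $\delta>0$. For elements of $\HH$
these words refer to the norm. We write $\xi\approx\xi'$ when $\xi-\xi'$ is
negligible. Negative powers of $n$ are negligible. So are a sum of $J$ uniformly
negligible terms and the product of a moderate and a negligible variable. If
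$\xi\approx\xi'$ and $\xi'$ has a density bounded by $C$, the two distribution
functions differ by $O(e^{-c\ell^2})$.

We use the following classical results. A binomial variable $N$ with mean $k$
satisfies
\begin{equation}\label{ros}
\|N-k\|_{L^p}\le C(1+\sqrt k)
\end{equation}
(Rosenthal, 1970). The uniform empirical process $\alpha_N$ of size $N$ satisfies
$\E\sup\alpha_N^2\le C$ (Dvoretzky, Kiefer and Wolfowitz, 1956). By Koml\'os,
Major and Tusn\'ady (1975), it can be coupled with a Brownian bridge $\mathbb B$
so that
\begin{equation}\label{kmt}
\E\sup|\alpha_N-\mathbb B|\le C\ln(2N)/\sqrt N .
\end{equation}
Finally, suppose that $(x_0,x_1]$ contains $N$ observations, and let
$\tau(x):=\frac{\Phi(x)-\Phi(x_0)}{\Phi(x_1)-\Phi(x_0)}$. On this interval
\begin{equation}\label{markov}
b_n=(1-\tau)\,b_n(x_0)+\tau\,b_n(x_1)+\sqrt{N/n}\;\alpha_N(\tau),
\end{equation}
where, given the observations outside the interval, $\alpha_N$ is a uniform
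empirical process of size $N$.

\section{Asymptotic expansion of the TCVM test statistic}

\begin{theorem}\label{t1}
There are polynomials $P_k(y,z)$, $k\ge1$, with rational coefficients such that,
for every $K\ge0$, all $n$ and all $1\le a\le a_n$,
\[
\sup_t\Big|P(T_n(a)\le t)-G(t)-\sum_{k=1}^K a^{-2k}P_k(1/\lambda,D)G(t)\Big|
\le C_K\,a^{-2K-2}.
\]
The first two are $P_1=-2z^2$ and $P_2=(1+2y)z^2+4z^3+2z^4$.
\end{theorem}

For $a=a_n$ we have $\lambda=1$, which gives (\ref{new}). The proof rests on four
lemmas and two propositions. The lemmas and Proposition \ref{p1} hold also for
$a>a_n$.

\begin{lemma}\label{mills}
For $x\ge0$ put $u=-\ln Q(x)$ and $w(u):=M(x)^2$. Then $M(x)\,dx=w(u)\,du$, $w$ is
decreasing, and $w^{(j)}(u)=O(u^{-j-1})$. As a function of $x$, $w^{(j)}(u)$ has
an asymptotic expansion in powers of $x^{-2}$, with integer coefficients, that
begins with $x^{-2j-2}$.
\end{lemma}

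\begin{proof}
The formula $M(x)=\int_0^\infty e^{-xs-s^2/2}ds$ shows that $M$ decreases, that
$M(x)\le1/x$, and that $M(x)\sim x^{-1}-x^{-3}+3x^{-5}-\cdots$, an expansion that
can be differentiated term by term. It remains to note that $d/du=M\,d/dx$ and
$u\asymp1+x^2$.
\end{proof}

Let $H_j$, $j\ge0$, be the Hermite polynomials, orthonormal for $\varphi\,dx$. The
functions $e_j:=H_{j-1}\varphi$, $j\ge1$, form an orthonormal basis of $\HH$. Let
$\Pi$ be the orthogonal projection onto $\{e_1,e_2\}^\perp$.

\begin{lemma}\label{herm}
\begin{enumerate}
\item[(i)] $\Pi\widehat b_n=\widehat b_n$ and
$\E[b_n(x)\langle b_n,e_j\rangle]=e_j(x)/j$. For $f\in\HH$, the variable
$\langle b_n,f\rangle$ is centred and has variance
$\sum_j\langle f,e_j\rangle^2/j$.
\item[(ii)] $|H_{j-1}(x)|\le3^je^{x^2/16}$, and so
$\|e_j1_{\{|x|>s\}}\|\le C3^je^{-3s^2/16}$. In particular $e_j1_{\{|x|>\ell/2\}}$
is negligible, uniformly in $j\le J$.
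\end{enumerate}
\end{lemma}

\begin{proof}
Since $H_j'=\sqrt jH_{j-1}$, integration by parts gives
$\langle b_n,e_j\rangle=-(nj)^{-1/2}\sum_iH_j(X_i)$. The same holds for
$\widehat b_n$ with $Y_i$ in place of $X_i$. Now (i) follows from
$\sum H_1(Y_i)=\sum H_2(Y_i)=0$, from $e_j'=-\sqrt jH_j\varphi$ and from
orthonormality. For (ii), take $\rho=1/7$ in Mehler's formula
$\sum_j\rho^jH_j(x)^2=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$, and recall that
$J=o(\ell^2)$.
\end{proof}

\begin{lemma}\label{est}
The variable $\|b_n\|_a$ is moderate, and $\widehat b_n\approx\Pi b_n$.
\end{lemma}

\begin{proof}
By (\ref{ros}),
\begin{equation}\label{mom}
\|b_n(x)\|_{L^p}\le CQ(|x|)^{1/2}\qquad(|x|\le a_n).
\end{equation}
By Minkowski's inequality, the $L^p$ norm of $\|b_n\|_\ell^2$ is then at most
$C\int_0^\ell M=O(\ln\ell)$. This proves the first claim for $a\le a_n$.

Let $A_1:=3\sqrt{\ln n}$. With probability $1-O(n^{-1/5})$ we have
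\[
|\overline X_n|\le n^{-2/5},\qquad|S_n-1|\le n^{-2/5},\qquad
\max|X_i|\le2\sqrt{\ln n},
\]
and we argue on this event. For $|x|>A_1$ we have
$\widehat b_n(x)=b_n(x)=\pm\sqrt nQ(|x|)$, and this part of $b_n$ has norm
$O(1/n)$. As $\E\|b_n\|_{A_1}^2=O(\ln\ln n)$, the first claim follows for $a>a_n$.

For $|x|\le A_1$, the point $x':=S_nx+\overline X_n$ is within
$\eta:=n^{-2/5}(1+A_1)$ of $x$, and $\varphi\le C\varphi(x)$ on
$[x-\eta,x+\eta]$. Let $\mathrm{osc}(x)$ be the oscillation of $b_n$ on that
interval. By (\ref{markov}), $\E\,\mathrm{osc}(x)^2\le C\eta\varphi(x)$, so
$\E\|\mathrm{osc}\|_{A_1}^2\le C\eta A_1$. Put
$d:=\sqrt n(\overline X_ne_1+(S_n-1)e_2)$. From
$\widehat b_n(x)=b_n(x')+\sqrt n(\Phi(x')-\Phi(x))$ we get
\[
|\widehat b_n(x)-b_n(x)-d(x)|\le\mathrm{osc}(x)+C\sqrt n\,\eta^2A_1\varphi(x)
\qquad(|x|\le A_1).
\]
Also $d\,1_{\{|x|>A_1\}}\approx0$ by Lemma \ref{herm}(ii). Thus
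$\widehat b_n\approx b_n+d$. Apply $\Pi$, which fixes $\widehat b_n$ and
annihilates $d$.
\end{proof}

The next lemma provides the independence announced in Section 3. Define $A$ by
$Q(A)=n^{-1/2}$. Since $A\sim a_n/\sqrt2$, we have $\ell/2\le A<a_n$.

\begin{lemma}\label{coup}
On an enlarged probability space there are iid $N(0,1)$ variables $Z_j$, a
$\sigma$-field $\F$ independent of $(Z_1,\dots,Z_J)$, and an $\F$-measurable
$r\in\HH$ such that, with $\zeta:=\sum_{j\le J}Z_je_j/\sqrt j$:
\begin{enumerate}
\item[(i)] $r=b_n$ outside $[-A,A]$, and $\|r(x)\|_{L^p}\le CQ(|x|)^{1/2}$ for
$|x|\le a_n$;
\item[(ii)] $b_n\approx\zeta+r$;
\item[(iii)] $\langle r,e_j\rangle_s\approx0$, uniformly in $j\le J$ and
$\ell\le s\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use (\ref{markov}) on $(-A,A]$. For a function $f$, let $Lf$ equal $f$ outside this
interval and $(1-\tau)f(-A)+\tau f(A)$ inside. Conditionally on $Lb_n$, which
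determines $N$, couple $\alpha_N$ with $\mathbb B$ as in (\ref{kmt}). The
conditional law of $\mathbb B$ is always that of a Brownian bridge, so $\mathbb B$
is independent of $Lb_n$. Take a further independent $\Phi$-Brownian bridge $b'$
and set
\[
b:=Lb'+\sqrt{1-2Q(A)}\;\mathbb B(\tau)\,1_{(-A,A]}.
\]
By the Markov property $b$ is a $\Phi$-Brownian bridge, and it is independent of
$Lb_n$. Since $\E|\sqrt{N/n}-\sqrt{1-2Q(A)}|\le4n^{-1/2}$, we have
$\E\sup|(I-L)(b_n-b)|\le Cn^{-1/2}\ln n$. Moreover
$\int_{-A}^Adx/\varphi\le Ce^{A^2/2}\le C\sqrt n$. Hence
$(I-L)(b_n-b)\approx0$.

Put $Z_j:=\sqrt j\int bH_{j-1}\,dx$. The processes $b$ and $b_n$ have the same
covariance. So, by Lemma \ref{herm}(i), the $Z_j$ are iid $N(0,1)$ and the
Gaussian process $\beta:=b-\zeta$ is independent of $(Z_1,\dots,Z_J)$. In
particular $\E\beta(x)^2\le Q(|x|)$. Define
\[
\F:=\sigma(Lb_n,\beta),\qquad r:=Lb_n+(I-L)\beta .
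\]
Then $\F$ is independent of $(Z_1,\dots,Z_J)$, and (i) follows from (\ref{mom}).
Next, $b_n-\zeta-r=(I-L)(b_n-b)-L\zeta$, and for $j\le J$
\[
\|Le_j\|^2\le\|e_j1_{\{|x|>A\}}\|^2+Ce^{A^2/2}e_j(A)^2\le C9^Je^{-3A^2/8}.
\]
This proves (ii). Finally, $\int\beta H_{j-1}\,dx=0$ for $j\le J$, so
\[
\langle r,e_j\rangle_s=\int_{-s}^s(Lb_n-L\beta)H_{j-1}\,dx
-\int_{|x|>s}\beta H_{j-1}\,dx .
\]
The expected absolute value of this is at most
$3^{J+1}\int Q(|x|\vee\frac\ell2)^{1/2}e^{x^2/16}dx=O(e^{-c\ell^2})$.
\end{proof}

Define
\[
R:=\|r\|_\ell^2-\mu(\ell)+\sum_{j\le J}\frac1j,\qquad
V:=\|b_n\|_\ell^2-\mu(\ell),\qquad \Delta_a:=\|b_n\|_a^2-\|b_n\|_\ell^2 .
\]
The variables $R$ and $\Delta_a=\|r\|_a^2-\|r\|_\ell^2$ are $\F$-measurable. Also
$\E V=0$, and $\Delta_a=0$ when $a\le a_n$.

\begin{proposition}\label{p1}
We have $T_n^*(a)-\mu(\ell)\approx T^J+R+\Delta_a$ and, for every $p$,
\begin{equation}\label{V}
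\Big\|V-\sum_{j\le J}\frac{Z_j^2-1}{j}-R\Big\|_{L^p}=O(e^{-c\ell^2}).
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas \ref{est} and \ref{coup}, $\widehat b_n\approx\Pi\zeta+r$, and
$\|\zeta\|$ and $\|r\|_a$ are moderate. Expanding the squares and using Lemmas
\ref{herm}(ii) and \ref{coup}(iii), we obtain
\[
\|\widehat b_n\|_a^2\approx\sum_{j=3}^J\frac{Z_j^2}j+\|r\|_a^2,\qquad
\|b_n\|_\ell^2\approx\sum_{j=1}^J\frac{Z_j^2}j+\|r\|_\ell^2 .
\]
The first relation is the first claim. In the second, each of the three terms has
$L^{2p}$ norm $O(\ln\ell)$, so the Cauchy--Schwarz inequality gives (\ref{V}).
\end{proof}

\begin{proposition}\label{p2}
Let $a\le a_n$, $m\ge2$ and
$\delta_m:=\kappa_m(V)-2^{m-1}(m-1)!\sum_{j\ge1}j^{-m}$. There are polynomials
$d_{m,k}$ with rational coefficients such that, for every $K$,
\[
\delta_m=\sum_{k=m-1}^Kd_{m,k}(1/\lambda)\,a^{-2k}+O(a^{-2K-2}).
\]
Moreover $\delta_2=-4a^{-2}+(2+4/\lambda)a^{-4}+O(a^{-6})$ and
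$\delta_3=-24a^{-4}+O(a^{-6})$.
\end{proposition}

\begin{proof}
\emph{Step 1: a formula for the cumulants.} Consider a table with $m$ rows of two
cells each. Call a partition $\pi$ of the cells \emph{admissible} if it has no
singletons and no proper nonempty set of rows is a union of blocks. By the formula
of Leonov and Shiryaev (1959), the joint cumulant of $m$ products of two centred
variables is the sum, over admissible $\pi$, of the products of the joint
cumulants of the blocks. Therefore
\begin{equation}\label{LS}
\kappa_m(V)=\sum_\pi n^{-\rho}\int_{[-a,a]^m}\prod_{B\in\pi}k_B
\prod_{i=1}^m\frac{dx_i}{\varphi(x_i)},\qquad\rho:=m-|\pi|\ge0 .
\end{equation}
Here $k_B$ is the joint cumulant of the indicators $1_{\{X_1\le x_i\}}$, one for
each cell of $B$, where $i$ is the row of the cell.

Let $E_i:=\{X_1>x_i\}$ if $x_i>0$ and $E_i:=\{X_1\le x_i\}$ otherwise, and let
$q_i:=P(E_i)=Q(|x_i|)$. Writing the cumulant in terms of moments gives
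\begin{equation}\label{kB}
\pm k_B=P\Big(\bigcap_BE_i\Big)+O\big(\min_Bq_i\cdot\max_Bq_i\big),
\qquad|k_B|\le C\min_Bq_i ,
\end{equation}
with one factor $-1$ in the sign for each cell that has $x_i>0$.

The sum of the integrands in (\ref{LS}) with a given $\rho$ is symmetric. So we
may restrict to $|x_1|\le\dots\le|x_m|$ and multiply by $m!$. Let $\nu_k$ be $k$
minus the number of blocks contained in the first $k$ rows. Then $\nu_0=0$ and
$\nu_m=\rho$. For $0<k<m$ these blocks have at least two cells each and do not
exhaust the $2k$ cells, so $\nu_k\ge1$. The exponent of $q_i$ in
$\prod_B\min_Bq$ is $1+\nu_{i-1}-\nu_i$. With $u_i:=-\ln q_i$ and $U:=-\ln Q(a)$,
Lemma \ref{mills} turns the measure
$n^{-\rho}\prod_B\min_Bq\,\prod_id|x_i|/\varphi(x_i)$ into $\Omega_\pi(u)\,du$,
where
\[
\Omega_\pi(u):=\lambda^{-\rho}e^{-\rho(U-u_m)}
\prod_{k=1}^{m-1}e^{-\nu_k(u_{k+1}-u_k)}\prod_{i=1}^mw(u_i),
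\qquad\ln2\le u_1\le\dots\le u_m .
\]

\emph{Step 2: reduction to the tails.} The partitions with $\rho=0$ are the
$2^{m-1}(m-1)!$ pairings that join the rows in one cycle. For these,
$\int\Omega_\pi\le\int w^m<\infty$. Their integrals in (\ref{LS}), if taken over
$\mathbb R^m$, thus converge absolutely. Each equals the trace of the $m$th power
of the operator on $\HH$ with kernel $\E b_n(x)b_n(y)$. This operator is
Hilbert--Schmidt by the case $m=2$, and its eigenvalues are $1/j$ by Lemma
\ref{herm}(i). Hence $\delta_m$ is the sum of the terms with $\rho\ge1$,
integrated over $u_m\le U$, minus the terms with $\rho=0$, integrated over
$u_m>U$.

Put $v:=U\vee u_m$. On these regions $\Omega_\pi\le Ce^{-(v-u_1)}$, because
$\lambda\ge1$. So the part where $u_1\le v/2$ contributes $O(e^{-cU})$. On the
rest all $q_i\le e^{-U/2}$, and by (\ref{kB}) we may replace $\pm k_B$ by
$P(\bigcap_BE_i)$ at the same cost. Since $\pi$ is admissible, the product of
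these probabilities vanishes unless all the $x_i$ have the same sign. In that case
it equals $\prod_B\min_Bq$, and the total sign is $+1$. Thus
\begin{equation}\label{delta}
\delta_m=2\,m!\Big(\sum_{\pi:\,\rho\ge1}\int_{u_m\le U}\Omega_\pi
-\sum_{\pi:\,\rho=0}\int_{u_m>U}\Omega_\pi\Big)+O(e^{-ca^2}).
\end{equation}

\emph{Step 3: expansion.} On $u_1>v/2$, expand $\prod w(u_i)$ by Taylor's formula
at $(v,\dots,v)$. The remainder after the terms of degree less than $N$ is
$O((v-u_1)^Nv^{-m-N})$. Now integrate over the gaps $u_{k+1}-u_k$, and also over
$U-u_m$ when $\rho\ge1$. Their ranges can be extended to $(0,\infty)$ with error
$O(e^{-cv})$. The rates $\nu_k$ are positive integers, so the result is
$\lambda^{-\rho}$ times a rational linear combination of products
$\prod_{i=1}^mw^{(j_i)}(v)$, plus $O(v^{-m-N})$.

If $\rho\ge1$, then $v=U$, and Lemma \ref{mills} gives an expansion in powers of
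$a^{-2}$ that begins with $a^{-2m}$. If $\rho=0$, it remains to integrate over
$v>U$, that is, against $dx/M(x)$ over $x>a$. The integrand expands in the powers
$x^{1-2m},x^{-1-2m},\dots$, so the integral expands in powers of $a^{-2}$ beginning
with $a^{2-2m}$. This proves the general statement.

For $m=2$ there are two pairings and one partition with $\rho=1$, all with
$\nu_1=1$. Hence
\[
\delta_2=\frac{4w(U)^2}{\lambda}-8\int_U^\infty(w^2-ww')\,dv+O(a^{-6})
=\Big(\frac4\lambda-4\Big)M(a)^4-8\int_a^\infty M^3dx+O(a^{-6}),
\]
and $\int_a^\infty M^3dx=\frac12a^{-2}-\frac34a^{-4}+O(a^{-6})$. For $m=3$ there
are eight pairings, all with $\nu_1=\nu_2=1$. So
$\delta_3=-96\int_a^\infty M^5dx+O(a^{-6})=-24a^{-4}+O(a^{-6})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $R_0:=T-T^J$. It is centred, and
$\kappa_m(R_0)=2^{m-1}(m-1)!\sum_{j>J}j^{-m}$ for $m\ge2$. By (\ref{V}) and
independence,
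\begin{equation}\label{kR}
\E R=O(e^{-ca^2}),\qquad\kappa_m(R)=\kappa_m(R_0)+\delta_m+O(e^{-ca^2}).
\end{equation}
As $J\le a^2$, both $\kappa_m(R_0)$ and $\delta_m$ are $O(J^{1-m})=O(J^{-m/2})$.
Writing even moments in terms of cumulants, we get for every $p$
\begin{equation}\label{Rp}
\|R\|_{L^p}+\|R_0\|_{L^p}=O(J^{-1/2}).
\end{equation}
Fix $N$. By Proposition \ref{p1}, independence and Taylor's formula,
\begin{align*}
P(T_n(a)\le t)&=\E G_J(t-R)+O(e^{-ca^2})
=\sum_{k<N}\frac{\E R^k}{k!}(-D)^kG_J(t)+O(J^{-N/2}),\\
(-D)^iG(t)&=\sum_{k<N}\frac{\E R_0^k}{k!}(-D)^{i+k}G_J(t)+O(J^{-N/2}).
\end{align*}
Define $\gamma_i$ by the formal identity
$\sum_i\gamma_iz^i=\exp(\sum_{m\ge2}\delta_mz^m/m!)$. Then
$\gamma_i=O(a^{-i})=O(J^{-i/2})$, and (\ref{kR}) gives
\[
\frac{\E R^k}{k!}=\sum_{i\le k}\gamma_i\frac{\E R_0^{k-i}}{(k-i)!}+O(e^{-ca^2}).
\]
Together these relations yield
\[
P(T_n(a)\le t)=\sum_{i<N}\gamma_i(-D)^iG(t)+O(J^{-N/2}).
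\]
Take $N=3K+3$ and insert Proposition \ref{p2}. This proves the theorem, with
\[
1+\sum_{k\ge1}P_k(y,z)s^k
=\exp\Big(\sum_{m\ge2}\sum_{k\ge m-1}d_{m,k}(y)\frac{(-z)^m}{m!}s^k\Big).
\]
The values of $P_1$ and $P_2$ follow from those of $\delta_2$ and $\delta_3$.
\end{proof}

\section{Wider intervals and the non-truncated statistic}

In this section and the next, $\ell=a_n$, so that $J^{-1/2}\asymp\eps^{3/8}$.
Beyond $a_n$ a single extreme observation can change the statistic appreciably, and
this produces a new term. For $0\le\theta\le\infty$ let
\[
\Lambda_\theta(t):=\int_0^\infty\big[G(t-(y\wedge\theta))-G(t)
+(y\wedge\theta\wedge1)G'(t)\big]\frac{dy}{y^2}.
\]
The bracket and its derivative in $t$ are $O(y^2\wedge1)$. So $\Lambda_\theta$ and
$\Lambda_\theta'$ are uniformly bounded, and $\Lambda_\theta(t)$ is continuous in
$\theta\in[0,\infty]$, with $\Lambda_0=0$.

\begin{theorem}\label{t2}
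Let $a_n\le a\le\infty$, $\theta:=\eps/\lambda$ and
$\sigma:=2\eps\ln\min(1/\lambda,1/\eps)$, where $1/0:=\infty$. Then, uniformly in
$a$ and $t$,
\[
P\big(T_n^*(a)-\mu(a_n)\le t\big)
=G(t)-\sigma G'(t)+2\eps\big(\Lambda_\theta(t)-G''(t)\big)+O(\eps^{5/4}).
\]
\end{theorem}

We say that $\Delta$ is \emph{almost $\F$-measurable} if it differs negligibly from
an $\F$-measurable variable.

\begin{proposition}\label{p3}
If $\Delta$ is almost $\F$-measurable and $q>1$, then
\[
P(T^J+R+\Delta\le t)=\E G(t-\Delta)-2\eps G''(t)
+O\big(\eps^2+\eps^{3/8}\big\||\Delta|\wedge1\big\|_{L^q}\big).
\]
\end{proposition}

\begin{proof}
A negligible change of $\Delta$ alters each term by $O(n^{-c})$, so we may take
$\Delta$ to be $\F$-measurable. The left side is then $\E G_J(t-R-\Delta)$. Since
$G=\E G_J(\cdot-R_0)$, the random function $f:=G_J(\cdot-R)-G$ and its derivative
are bounded by $C(|R|+J^{-1/2})$. Hence
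\[
|f(t-\Delta)-f(t)|\le C(|R|+J^{-1/2})(|\Delta|\wedge1).
\]
Take expectations and use H\"older's inequality with (\ref{Rp}). Finally,
$\E f(t)=-2\eps G''(t)+O(\eps^2)$ by Theorem \ref{t1}.
\end{proof}

\begin{lemma}\label{tail}
Let $\eta:=\eps\ln(1/\eps)$. Then $\E(\Delta_a\wedge1)=O(\eta)$ and
\[
\E G(t-\Delta_a)=G(t)-\sigma G'(t)+2\eps\Lambda_\theta(t)+O(\eps\eta^{1/3}).
\]
\end{lemma}

\begin{proof}
For $0<s\le1$, the counts $N_\pm(s):=\#\{i:nQ(\pm X_i)\le s\}$ are binomial with
parameters $n$ and $s/n$. Put $w_n(s):=w(\ln(n/s))$. By Lemma \ref{mills},
$w_n\le\eps$ and $|w_n(s)-\eps|\le C\eps^2\ln(e/s)$. The substitution $s=nQ(|x|)$
gives
\[
\Delta_a=\sum_\pm\int_\lambda^1(N_\pm(s)-s)^2\,\frac{w_n(s)}{s^2}\,ds .
\]
Write $(N-s)^2=N+[N(N-1)-2sN+s^2]$ and, accordingly, $\Delta_a=\Delta'+\Delta''$.
The bracket has mean $-s^2/n$. Its $L^{3/2}$ norm is $O(s^{4/3})$, because
$\E N^2=O(s)$ and $\E(N(N-1))^2=O(s^2)$. Thus $\E\Delta''=O(1/n)$ and
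$\|\Delta''\|_{L^{3/2}}=O(\eps)$.

Next, $\Delta'=\sum_if(s_i)$, where the $s_i:=nQ(|X_i|)$ are iid uniform on
$(0,n/2)$ and
\[
f(s):=1_{\{s<1\}}\int_{s\vee\lambda}^1w_n(y)\,y^{-2}dy\le\eps/s .
\]
So $\E(\Delta'\wedge1)\le\sum_i\E(f(s_i)\wedge1)=O(\eta)$, and the first claim
follows. As $G'$ is bounded and Lipschitz,
\begin{align*}
|\E G(t-\Delta_a)-\E G(t-\Delta')|
&\le C\big(|\E\Delta''|+\|\Delta'\wedge1\|_{L^3}\|\Delta''\|_{L^{3/2}}
+\E|\Delta''|^{3/2}\big)\\
&=O(\eps\eta^{1/3}).
\end{align*}
For $x,y\ge0$ we have $|G(t-x-y)-G(t-x)-G(t-y)+G(t)|\le C(x\wedge1)(y\wedge1)$.
Adding the independent terms $f(s_i)$ one at a time, we deduce
\[
\E G(t-\Delta')-G(t)=2\int_0^1[G(t-f(s))-G(t)]\,ds+O(\eta^2).
\]
Since $|f(s)-\eps/(s\vee\lambda)+\eps|\le C\eps^2s^{-1}\ln(e/s)$, replacing $f(s)$
by $\eps/(s\vee\lambda)-\eps$ costs $O(\eta^2)$; for $s<\eps^2$ we use only that $G$
is bounded. Expand to first order in the shift $\eps$ and put $y=\eps/s$. The right
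side becomes
\[
2\eps G'(t)+2\eps\int_\eps^\infty[G(t-(y\wedge\theta))-G(t)]\frac{dy}{y^2}+O(\eta^2).
\]
To finish, note that $(0,\eps)$ contributes $O(\eps)$ to $\Lambda_\theta$ and that,
as $\theta\ge\eps$,
\[
\int_\eps^\infty(y\wedge\theta\wedge1)\frac{dy}{y^2}
=1+\ln\frac{\theta\wedge1}{\eps}=1+\frac{\sigma}{2\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Combine Proposition \ref{p1}, Proposition \ref{p3} with $q=10/9$, and Lemma
\ref{tail}. Both $\eps^{3/8}\eta^{9/10}$ and $\eps\eta^{1/3}$ are $O(\eps^{5/4})$.
\end{proof}

\begin{corollary}\label{cor}
Write $\mathrm{dist}(\xi):=\sup_t|P(\xi\le t)-G(t)|$. As $n\to\infty$,
\[
\mathrm{dist}(T_n)\sim\frac{\sup|G''|}{\ln n},\qquad
\mathrm{dist}\big(T_n^*(\infty)-\mu(a_n)\big)\sim\frac{\ln\ln n}{\ln n}\,\sup G'.
\]
Moreover, there is $c>0$ such that, for all large $n$,
\[
\inf_{0<a\le\infty}\ \inf_{z\in\mathbb R}\ \mathrm{dist}\big(T_n^*(a)-z\big)
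\ge\frac c{\ln n}.
\]
\end{corollary}

\begin{proof}
The two equivalences follow from Theorems \ref{t1} and \ref{t2}. Suppose that
$\mathrm{dist}(T_n^*(a)-z)=o(\eps)$ along a subsequence, with $a$ and $z$ depending
on $n$. If $a$ stays bounded, then $T_n^*(a)$ is nonnegative and, by Lemma
\ref{est}, tight. Then $z$ is bounded and $G$ vanishes on a half-line, which is
false. So we may assume that $a\to\infty$.

Put $\eps':=(a\wedge a_n)^{-2}\ge\eps$, and let $\theta:=0$ when $a\le a_n$. As
$\sigma^2=o(\eps)$, the term $\sigma G'$ can be absorbed into a shift. The two
theorems then give numbers $s$ such that, uniformly in $t$,
\[
G(t+s)-G(t)+2\eps'(\Lambda_\theta-G'')(t+s)=o(\eps').
\]
This forces $s=O(\eps')$. Along a further subsequence $s/(2\eps')\to s_0$ and
$\theta\to\theta_0\in[0,\infty]$, so that $\Lambda_{\theta_0}-G''+s_0G'\equiv0$. The
derivative of this function is the inverse Fourier transform of
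\[
\psi(\omega)\Big\{\int_0^\infty\big(e^{i\omega(y\wedge\theta_0)}-1
-i\omega(y\wedge\theta_0\wedge1)\big)\frac{dy}{y^2}+\omega^2-is_0\omega\Big\}.
\]
Since $\psi$ has no zeros, the expression in braces vanishes. Its real part gives
\[
\omega^2=\int_0^\infty\big(1-\cos(\omega(y\wedge\theta_0))\big)\frac{dy}{y^2}
\le\int_0^\infty\min\Big(2,\frac{\omega^2y^2}2\Big)\frac{dy}{y^2}=2|\omega|,
\]
which fails for $|\omega|>2$.
\end{proof}

\section{Comparison with the Shapiro--Wilk statistic}

Let $\bX=(X_{(1)},\dots,X_{(n)})$ be the ordered sample, with mean $\bmu=(m_i)$ and
covariance matrix $\Sigma$, and let $|\cdot|$ be the Euclidean norm. Put
\[
W(\bc):=\frac{(\bc\cdot\bX)^2}{|\bc|^2\,nS_n^2},\qquad
\mu_{\bc}:=\E|\bX-\bc|^2=\operatorname{tr}\Sigma+|\bc-\bmu|^2 .
\]
The Shapiro--Francia statistic corresponds to $\bc=\bmu$, and the Shapiro--Wilk
statistic to $\bc=\frac12\Sigma^{-1}\bmu$. In both cases $\sum c_i=0$ by symmetry.
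For the Shapiro--Wilk case only, we use the inequality
\begin{equation}\label{leslie}
|\Sigma^{-1}\bmu-2\bmu|\le C(\ln n)^{-1/2}
\end{equation}
(Leslie, 1984; Leslie, Stephens and Fotopoulos, 1986).

\begin{theorem}\label{t3}
Let $\bc=\bmu$ or $\bc=\frac12\Sigma^{-1}\bmu$. Then $\mu_{\bc}=\mu(a_n)+O(\eps)$,
the difference $n(1-W(\bc))-T_n^*(a_n)$ tends to zero in probability, and, uniformly
in $t$,
\[
P\big(n(1-W(\bc))-\mu_{\bc}\le t\big)=G(t)-2\eps G''(t)+O(\eps^{5/4}).
\]
In particular $\mathrm{dist}\big(n(1-W(\bc))-\mu_{\bc}\big)\sim\sup|G''|/\ln n$.
\end{theorem}

Let $i(x):=\lceil n\Phi(x)\rceil$. The formula
$(\iota\mathbf v)(x):=\sqrt n\,\varphi(x)\,v_{i(x)}$ defines a linear isometry
$\iota:\mathbb R^n\to\HH$. Put
\[
\chi:=\iota(\bmu-\bX),\qquad g:=\chi-b_n1_{[-a_n,a_n]},\qquad
\Delta_0:=\|\chi\|^2-\|b_n\|_{a_n}^2,\qquad h:=\iota(\bc-\bmu),
\]
and $h_j:=\langle h,e_j\rangle$. By (\ref{leslie}), $\|h\|^2=O(\eps)$. We begin with
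a moment version of the representation of Bahadur (1966), valid up to the extreme
order statistics.

\begin{lemma}\label{bah}
For $-a_n\le x\le0$,
\[
\big\|n\varphi(x)(x-X_{(i(x))})-\sqrt n\,b_n(x)\big\|_{L^p}\le C(n\Phi(x))^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $u:=\Phi(x)$, $k:=nu\in[1,n/2]$, $i:=\lceil k\rceil$,
$\tilde u:=\Phi(X_{(i)})$ and $d:=n|\tilde u-u|$. Let
\[
\mathrm{KL}(v):=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}
=\int_u^v\frac{s-u}{s(1-s)}\,ds\ge\frac{(v-u)^2}{2(u\vee v)} .
\]
Chernoff's bound for the binomial law gives $P(\tilde u\le v)\le e^{-n\mathrm{KL}(v)}$
for $v<u$, and $P(\tilde u>v)\le e^{-n\mathrm{KL}(v)}$ for $v>u$. So
$P(n\mathrm{KL}(\tilde u)>s)\le2e^{-s}$. Since $d^2\le2(k+d)\,n\mathrm{KL}(\tilde u)$,
it follows that $\|d\|_{L^p}\le C\sqrt k$.

The function $f:=\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Hence
$f(u)/f(s)$ lies between $u/s$ and $(1-u)/(1-s)$, and
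\[
\big|\varphi(x)(X_{(i)}-x)-(\tilde u-u)\big|
=\Big|\int_u^{\tilde u}\Big(\frac{f(u)}{f(s)}-1\Big)ds\Big|\le\mathrm{KL}(\tilde u).
\]
The $L^p$ norm of the right side is $O(1/n)$.

Let $N$ be the number of values $\Phi(X_j)$ strictly between $u$ and $\tilde u$. Then
$|\sqrt n\,b_n(x)+n(\tilde u-u)|\le1+|N-d|$ almost surely. Given $\tilde u$, $N$ is
binomial. Its mean is $d(i-1)/(k+d)$ if $\tilde u>u$ and $d(n-i)/(n-k+d)$ otherwise,
and both numbers lie in $[d-d(d+1)/k,\,d]$. By (\ref{ros}),
$\|N-d\|_{L^p}\le Ck^{1/4}$, which completes the proof.
\end{proof}

\begin{lemma}\label{quant}
\begin{enumerate}
\item[(i)] $\|n^{-1/2}\iota\bc-e_2\|=O(n^{-1/3})$.
\item[(ii)] $\|g\|^2$ and $\Delta_0$ are $O(\eps)$ in every $L^p$.
\item[(iii)] $g$ and $\Delta_0$ are almost $\F$-measurable, and
$\langle\chi,e_j\rangle\approx Z_j/\sqrt j$ uniformly in $j\le J$.
\item[(iv)] $\|\langle\chi-b_n,f\rangle\|_{L^2}\le C\eps^{3/8}\|f\|$ for every
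nonrandom $f\in\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take expectations in Lemma \ref{bah}, subtract them, and use symmetry. For almost
all $|x|\le a_n$, with $Q=Q(|x|)$, this gives
\[
n\varphi(x)|x-m_{i(x)}|\le C(nQ)^{1/4},\qquad
\|g(x)\|_{L^p}\le CQ^{1/2}(nQ)^{-1/4}.
\]
At $x=-a_n$, where $n\varphi(x)\ge a_n$, Lemma \ref{bah} gives
$\|X_{(1)}+a_n\|_{L^p}\le C/a_n$. The same bound holds for $X_{(n)}-a_n$. Hence
\[
\|n^{-1/2}\iota\bmu-e_2\|^2\le\frac Cn\int_0^{a_n}M\,dx
+2\int_{a_n}^\infty(x-m_n)^2\varphi\,dx=O\Big(\frac{\ln n}n\Big),
\]
and (i) follows because $\|h\|=O(1)$.

For $s\le a_n$, Minkowski's inequality and (\ref{mom}) bound the $L^p$ norms of
$\|g\|_s^2$ and $\langle g,b_n\rangle_s$ by
\begin{equation}\label{gs}
C\int_0^sM\,(nQ)^{-1/4}dx=C\int_{\ln2}^{-\ln Q(s)}w(u)\,e^{-(\ln n-u)/4}du .
\end{equation}
For $s=a_n$ this is $O(\eps)$. Since
$\|g\|^2=\|g\|_{a_n}^2+(X_{(1)}-m_1)^2+(X_{(n)}-m_n)^2$ and
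$\Delta_0=\|g\|^2+2\langle g,b_n\rangle_{a_n}$, we obtain (ii).

Define $A_2>A$ by $Q(A_2)=n^{-3/4}$. For $s=A_2$, (\ref{gs}) is $O(n^{-1/16})$, so
the interval $[-A_2,A_2]$ contributes negligibly to $g$ and $\Delta_0$. The remaining
parts depend only on $b_n$ outside $[-A,A]$ and on the $\lceil n^{1/4}\rceil$ smallest
and largest observations. By Chebyshev's inequality, with probability
$1-O(n^{-1/2})$ these lie below $-A$ and above $A$ respectively, and they can then be
read from $r$. This proves the first part of (iii). By Lemma \ref{herm}(ii) we also get
$\langle g,e_j\rangle\approx0$. So, by Lemma \ref{coup},
$\langle\chi,e_j\rangle\approx\langle\zeta+r,e_j\rangle_{a_n}\approx Z_j/\sqrt j$.

Finally,
$\langle\chi-b_n,f\rangle=\langle g,f\rangle-\langle b_n,f1_{\{|x|>a_n\}}\rangle$. The
first term is $O(\eps^{1/2}\|f\|)$ in $L^2$ by (ii). By Lemma \ref{herm}, the second
is centred and has variance at most $\|f\|^2(J^{-1}+O(n^{-c}))$.
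\end{proof}

Inequality (\ref{leslie}) alone would allow $h$ to affect the term of order $\eps$.
The next lemma excludes this.

\begin{lemma}\label{small}
$\sum_jh_j^2/j=O(\eps^{11/8})$.
\end{lemma}

\begin{proof}
Only the case $\bc=\frac12\Sigma^{-1}\bmu$ needs proof. The norm $|\bX|$ is independent
of $\bX/|\bX|$, so $\E[\bX|\bX|^2]=\bmu\,\E|\bX|^3/\E|\bX|=(n+1)\bmu$. Therefore
\[
\mathrm{Cov}(\bX,|\bX-\bmu|^2)=\bmu-2\Sigma\bmu=2\Sigma(\bc-\bmu).
\]
Take the scalar product with $\bc-\bmu$. For the centred variable
$\xi:=\langle\chi,h\rangle$ we obtain
\[
2\,\E\xi^2=-\mathrm{Cov}(\xi,\|\chi\|^2)=-\E[\xi(V+\Delta_0)].
\]
Write $\xi=\xi_1+\xi_2$, with $\xi_1:=\langle b_n,h\rangle_{a_n}$ and
$\xi_2:=\langle g,h\rangle$. Then $\|\xi_1\|_{L^2}\le\|h\|$ and
$\|\xi_2\|_{L^4}=O(\eps)$, so $\E\xi\Delta_0=O(\eps^{3/2})$.

The observations are independent, so
$\E\xi_1V=n^{-1/2}\E[\langle b_1,h\rangle_{a_n}\|b_1\|_{a_n}^2]$, where
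$b_1=1_{\{X_1\le\cdot\}}-\Phi$. As $\E b_1(x)^2b_1(y)^2\le Q(|x|\vee|y|)$, Lemma
\ref{mills} gives
\[
\E\|b_1\|_{a_n}^4\le8\int_{\ln2<u_1<u_2<\ln n}e^{u_1}w(u_1)w(u_2)\,du=O(n\eps^2).
\]
By the Cauchy--Schwarz inequality, $\E\xi_1V=O(\eps^{3/2})$.

Clipping $\xi_2$ to $[-1,1]$ changes it by at most $\xi_2^2$, which is $O(\eps^2)$ in
$L^2$. By Lemma \ref{quant}(iii), the clipped variable is within $O(n^{-c})$ in $L^2$
of a bounded $\F$-measurable one. The latter is uncorrelated with
$\sum_{j\le J}(Z_j^2-1)/j$, which is bounded in $L^2$. So (\ref{V}) and (\ref{Rp}) give
$\E\xi_2V=\E\xi_2R+O(\eps^2)=O(\eps^{11/8})$.

Thus $\E\xi^2=O(\eps^{11/8})$. By Lemmas \ref{herm}(i) and \ref{quant}(iv),
$\sum_jh_j^2/j=\E\langle b_n,h\rangle^2\le2\E\xi^2+O(\eps^{7/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
First, $\mu_{\bc}=\mu(a_n)+\E\Delta_0+\|h\|^2=\mu(a_n)+O(\eps)$.

The quantity $nS_n^2(1-W(\bc))$ is the squared distance from $\bX$, and hence from
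$\bc-\bX$, to the span of $(1,\dots,1)$ and $\bc$. Applying $\iota$, it is the squared
distance from $\chi+h$ to the span of $e_1$ and $\iota\bc$. Since $S_n\approx1$ and
$\|\chi+h\|$ is moderate, Lemma \ref{quant}(i) gives
$n(1-W(\bc))\approx\|\Pi(\chi+h)\|^2$. By (\ref{V}) and Lemma \ref{quant}(iii),
\[
\|\Pi\chi\|^2\approx\mu(a_n)+V+\Delta_0-Z_1^2-Z_2^2/2\approx\mu(a_n)+T^J+R+\Delta_0 .
\]
Let $h^\perp:=\sum_{j>J}h_je_j$. Expanding the square, we find
\begin{equation}\label{W}
n(1-W(\bc))-\mu_{\bc}\approx\widetilde T+R+\Delta,
\end{equation}
where
\[
\widetilde T:=T^J+2\sum_{j=3}^J\frac{h_jZ_j}{\sqrt j}-h_1^2-h_2^2,\qquad
\Delta:=\Delta_0-\E\Delta_0+2\langle\chi,h^\perp\rangle .
\]
We have $\E\Delta=0$. By Lemmas \ref{herm}(i) and \ref{quant}(ii),(iv),
$\|\Delta\|_{L^2}=O(\eps^{7/8})$. Also $\widetilde T-T^J\to0$ in $L^2$. Comparing
(\ref{W}) with Proposition \ref{p1} proves the convergence in probability.

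The variable $\Delta$ is almost $\F$-measurable. Indeed,
$\chi\approx g+\zeta+r1_{[-a_n,a_n]}$ and $\langle\zeta,h^\perp\rangle=0$. Next, the
characteristic function of $\widetilde T$ is
\[
\psi_J(\omega)\exp\Big(-i\omega(h_1^2+h_2^2)
-2\omega^2\sum_{j=3}^J\frac{h_j^2}{j-2i\omega}\Big).
\]
The exponent has nonpositive real part and, by Lemma \ref{small}, modulus
$O((|\omega|+\omega^2)\eps^{11/8})$. By Fourier inversion, $\widetilde T$ has a density
bounded by $C$, and its distribution function is within $O(\eps^{11/8})$ of $G_J$. As
$\widetilde T$ is independent of $\F$, replacing it by $T^J$ in (\ref{W}) changes the
distribution function by $O(\eps^{11/8})$.

Now apply Proposition \ref{p3} with $q=2$. Its error term is
$O(\eps^{3/8+7/8})=O(\eps^{5/4})$, and
$\E G(t-\Delta)=G(t)+O(\E\Delta^2)=G(t)+O(\eps^{7/4})$.
\end{proof}

\section{Conclusions}

The limit theorem for the TCVM statistic is the first term of a complete expansion in
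powers of $a_n^{-2}$, and the limit is the law of de Wet and Venter with no additional
constant. The error is asymptotic to $\sup|G''|/\ln n$. No other truncation point or
centring improves this order. Integrating over the whole line with the same centring
loses a factor $\ln\ln n$.

The TCVM and Shapiro--Wilk statistics differ by a quantity that tends to zero in
probability. After centring, their distribution functions are within
$O((\ln n)^{-5/4})$ of each other, so they are asymptotically closer to each other
than to their common limit. For the Shapiro--Wilk and Shapiro--Francia statistics, and
for $a>a_n$, we have obtained only the first correction, and we do not claim that the
exponent $5/4$ is sharp.

\section{Appendix. Corrected critical values}

The variable $Z_3^2/3+Z_4^2/4+Z_5^2/5$ has a bounded continuous density that is
positive on $(0,\infty)$. The rest of $T$ is independent of it and unbounded below.
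Hence $G'>0$ everywhere. Fix $\alpha\in(0,1)$ and let $G(t_\alpha)=1-\alpha$. By
(\ref{new}) and Taylor's formula, the test that rejects normality when
\[
T_n^*(a_n)>\mu(a_n)+t_\alpha+\frac{2}{a_n^2}\,\frac{G''(t_\alpha)}{G'(t_\alpha)}
\]
has level $\alpha+O((\ln n)^{-2})$. Without the last term, the level is
$\alpha+2a_n^{-2}G''(t_\alpha)+O((\ln n)^{-2})$.

\section{References}

\begin{enumerate}
\item Bahadur, R. R. (1966). A note on quantiles in large samples.
\textit{Ann. Math. Statist.} 37, 577--580.
\item del Barrio, E., Cuesta-Albertos, J. A., Matr\'an, C. and
Rodr\'{\i}guez-Rodr\'{\i}guez, J. M. (1999). Tests of goodness of fit based on the
$L_2$-Wasserstein distance. \textit{Ann. Statist.} 27, 1230--1239.
\item del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$
functionals of the empirical quantile process, with applications to tests of fit based
on weighted Wasserstein distances. \textit{Bernoulli} 11, 131--189.
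\item Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems
for $U$-statistics. \textit{Ann. Probab.} 27, 454--521.
\item Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the mean
Wasserstein distance between the empirical and true Gaussian distribution.
arXiv:2001.09817.
\item Cs\"org\H{o}, M., Horv\'ath, L. and Shao, Q.-M. (1993). Convergence of integrals
of uniform empirical and quantile processes. \textit{Stochastic Process. Appl.} 45,
283--294.
\item Cs\"org\H{o}, S. and Faraway, J. J. (1996). The exact and asymptotic distributions
of Cram\'er--von Mises statistics. \textit{J. R. Statist. Soc.} B 58, 221--234.
\item Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character
of the sample distribution function and of the classical multinomial estimator.
\textit{Ann. Math. Statist.} 27, 642--669.
\item Gregory, G. G. (1977). Large sample theory for $U$-statistics and tests of fit.
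\textit{Ann. Statist.} 5, 110--123.
\item Kalemkerian, J. (2017). A truncated Cram\'er--von Mises test of normality.
arXiv:1709.06230.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums
of independent RV's, and the sample DF. I. \textit{Z. Wahrsch. Verw. Gebiete} 32,
111--131.
\item Krauczi, \'E. (2009). A study of the quantile correlation test for normality.
\textit{TEST} 18, 156--165.
\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of
semi-invariants. \textit{Theory Probab. Appl.} 4, 319--329.
\item Leslie, J. R. (1984). Asymptotic properties and new approximations for both the
covariance matrix of normal order statistics and its inverse. In
\textit{Goodness-of-Fit}, Colloq. Math. Soc. J\'anos Bolyai 45. North-Holland,
Amsterdam.
\item Leslie, J. R., Stephens, M. A. and Fotopoulos, S. (1986). Asymptotic distribution
of the Shapiro--Wilk $W$ for testing for normality. \textit{Ann. Statist.} 14,
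1497--1506.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of
independent random variables. \textit{Israel J. Math.} 8, 273--303.
\item Shapiro, S. S. and Francia, R. S. (1972). An approximate analysis of variance test
for normality. \textit{J. Amer. Statist. Assoc.} 67, 215--216.
\item Shapiro, S. S. and Wilk, M. B. (1965). An analysis of variance test for normality
(complete samples). \textit{Biometrika} 52, 591--611.
\item Verrill, S. and Johnson, R. A. (1987). The asymptotic equivalence of some modified
Shapiro--Wilk statistics: complete and censored sample cases. \textit{Ann. Statist.} 15,
413--419.
\item de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test
criteria of normality. \textit{South African Statist. J.} 6, 135--149.
\item de Wet, T. and Venter, J. H. (1973). Asymptotic distributions for quadratic forms
with applications to tests of fit. \textit{Ann. Statist.} 1, 380--387.
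\end{enumerate}

\end{document}
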